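# A charging proof of the StreamStrap theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha's StreamStrap theorem converts a streaming summarization algorithm that is told the optimum error into one that is not, using a number of parallel copies that does not depend on the input. We prove the theorem by a single charging step: a restart changes the error of every candidate summary by only a small fraction of the amount by which it raises the estimate. The proof covers the original algorithm in its full generality, and it improves the ratio from $\alpha/(1-3\epsilon)^2$ to $\alpha/(1-3\epsilon)$. We also give an elementary proof that the resulting space bound for maximum error histograms is nearly optimal.

## 1 Introduction

Many summaries of a data stream can be built greedily once the optimum error $\mathcal E^*$ is known. Since it is not known in advance, one can try a geometric sequence of estimates in parallel, but the space then grows with the range of the data. Guha [4] avoided this with the *StreamStrap* algorithm, which keeps only a short window of estimates. When an estimate proves too small, its copy restarts with a much larger one and reads its own summary in place of the lost prefix. A copy may therefore hold a summary of a summary of a summary, and the analysis must control the accumulated damage.

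**Question 1.** *Can StreamStrap be analyzed without following the sequence of summaries that a copy produces?*

Two problems serve as examples. In **$K$-center clustering** we choose $K$ points of a metric space to minimize the largest distance from an input point to its nearest center. In **maximum error histogram construction** the numbers $x_1,\dots,x_n$ arrive in order, and we choose a step function $H$ with at most $B$ pieces, called buckets, to minimize $\max_i|x_i-H(i)|$.

Restarting from a summary goes back to the doubling algorithm of Charikar, Chekuri, Feder and Motwani [2], an 8 approximation for $K$-center. McCutchen and Khuller [9] and Guha [4] reached $2+\epsilon$ with staggered copies, and Kale [6] extended the method to matroid center. The general theorem is Guha's; see also Chakrabarti's exposition [1]. Its proof lists the prefixes, segments and summaries in the history of one copy. It derives a recurrence for the true errors of those summaries, sums a geometric series, and transfers the result to the final instance.

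The analysis closest to ours is that of Filtser and Filtser [3] for curve simplification. They maintain the invariant that the curve a copy has read is close to the true prefix in discrete Fréchet distance, relative to the current estimate (their Claim 5.2). That argument concerns one problem and uses a distance between streams.

**Our Contribution:**

1. We answer Question 1 with a short proof of the main theorem of [4], its Theorem 1. The algorithm and the resource bounds are unchanged. The ratio is better, and the range $\epsilon\le1/10$ widens to $\epsilon<1/3$.

2. As a complement, we simplify the proof that the space is nearly optimal for histograms. The bound in [4] is $\Omega\big(B/(\epsilon\log\frac B\epsilon)\big)$ bits for $\epsilon\le 1/(40B)$. It uses the prime number theorem and assumes that the algorithm estimates the error of every bucket. We obtain $\Omega(B/\epsilon)$ bits with neither.

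As for *techniques*, we attach to each copy its entire instance, including the items that have not yet arrived. This instance changes only at a restart, and we charge the change to the rise in the estimate. No history, recurrence, series or induction over the stream is needed. The idea that old errors are small beside the current estimate belongs to the works above, and charging is a standard device. What we add is this accounting, in which one application of the metric inequality controls both the failures and the output. We do not revisit the faster implementations, the minsum applications or the $K$-center lower bounds of [4].

**Roadmap:** Section 2 proves the main theorem. Section 3, which is independent of it, proves the lower bound.

## 2 Upper bounds

### 2.1 The setup: Requirements

Fix the family of allowed summaries, and let $\mathcal E(P,H)\ge0$ be the error of summary $H$ on input $P$. Let $P(H)$ be $P$ with each item replaced by its representative in $H$, and let $\circ$ denote concatenation. The actual stream is $X$, an optimum summary is $H^*$, and $\mathcal E^*=\mathcal E(X,H^*)$. The two requirements are those of [4].

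- *Thresholded approximation with factor $\alpha\ge1$.* There is a single pass algorithm that is given an estimate $T>0$. Until it declares "fail", it holds a summary $H$ of the portion $P$ read so far, with $\mathcal E(P,H)\le\alpha T$. It never fails on an input that has a summary of error at most $T$. An item that causes a failure is regarded as unread, and the preceding summary is kept.

- *Metric error.* For all inputs $P,Y$ and summaries $H,G$,
$$\big|\,\mathcal E(P(H)\circ Y,\,G)-\mathcal E(P\circ Y,\,G)\,\big|\;\le\;\mathcal E(P,H).\tag{1}$$

As in [4], nonzero errors are at least $1/M$, and the first nonzero optimum error $\mathcal E_0$ of a prefix serves as a lower bound on $\mathcal E^*$.¹ Logarithms inside $O(\cdot)$ are taken to be at least 1.

¹ The bound $\mathcal E_0\le\mathcal E^*$ is tacit in [4], and holds whenever extending an input cannot lower its optimum. For a measure without this property, start from $\mathcal E_0/\alpha$ instead. This is a valid lower bound, because the thresholded algorithm with estimate $\mathcal E^*$ does not fail on $X$ and so summarizes each prefix within $\alpha\mathcal E^*$.

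### 2.2 The solution: Charging the restarts

Figure 1 restates Guha's algorithm.

> **Algorithm StreamStrap**
>
> 1. Read the stream for as long as it has a summary of error 0. If it ends, output that summary. Otherwise the next item determines $\mathcal E_0$.
> 2. Let $J$ be the least integer with $(1+\epsilon)^J>\alpha/\epsilon$. For $c=0,\dots,J$, start copy $c$ of the thresholded algorithm with estimate $(1+\epsilon)^c\mathcal E_0$. Feed it the exactly summarized prefix and then the rest of the stream.
> 3. Whenever a copy fails, *restart* it and every other copy whose estimate is no larger. Suppose such a copy has estimate $T$, has read $P$ since it last started, and holds $H$. It begins afresh with estimate $T'=(1+\epsilon)^JT$, reads $P(H)$, and goes on to its unread items.
> 4. At the end, output the summary of the copy with the smallest estimate.

*Figure 1: The StreamStrap algorithm of [4].*

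By (1), replacing the prefix in Step 1 by its exact summary changes no error. We may therefore assume that every copy starts on $X$ itself.

**Theorem 1.** *Consider a summarization problem with a metric error and a thresholded approximation with factor $\alpha$. For $0<\epsilon<1/3$, the approximation ratio of StreamStrap is at most*
$$\alpha\,\frac{1+\epsilon}{1-2\epsilon}\;\le\;\frac{\alpha}{1-3\epsilon}\;\le\;\frac{\alpha}{(1-3\epsilon)^2}.$$
*Its cost is that of running $O(\frac1\epsilon\log\frac\alpha\epsilon)$ copies of the thresholded algorithm, plus $O(\frac1\epsilon\log(\alpha\mathcal E^*M))$ restarts.*

**Proof:** Let $\delta=\epsilon/(1-\epsilon)$. The *instance* $Z$ of a copy is what it has read since it last started, followed by all of its unread items up to the end of the stream. Initially $Z=X$, and reading does not change $Z$.

A restart replaces $Z=P\circ Y$ by $P(H)\circ Y$ and raises $T$ to $T'$, where $T\le\alpha T\le\epsilon T'$. By (1), for every summary $G$ it changes $\mathcal E(Z,G)$ by at most
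$$\mathcal E(P,H)\le\alpha T\le\epsilon T'\le\delta\,(T'-T),$$
which is $\delta$ times the rise in the estimate. The total rise is less than the current estimate. So, for every copy at every moment,
$$|\mathcal E(Z,G)-\mathcal E(X,G)|\le\delta T\qquad\text{for all }G.\tag{2}$$

Let $i\ge0$ be least such that $T^*=(1+\epsilon)^i\mathcal E_0$ satisfies $(1-\delta)T^*\ge\mathcal E^*$. Since $\mathcal E_0\le\mathcal E^*$, we have $(1-\delta)T^*<(1+\epsilon)\mathcal E^*$. A copy with $T\ge T^*$ cannot fail, because (2) gives $\mathcal E(Z,H^*)\le\mathcal E^*+\delta T\le T$. Hence only estimates below $T^*$ are ever raised.

In particular copy $i\bmod J$, whose exponent moves in steps of $J$, never passes $T^*$. The output $H$ thus comes from a copy with $T\le T^*$ that has read all of its instance. By (2),
$$\mathcal E(X,H)\le(\alpha+\delta)T^*\le\alpha(1+\epsilon)\frac{1+\delta}{1-\delta}\,\mathcal E^*=\alpha\,\frac{1+\epsilon}{1-2\epsilon}\,\mathcal E^*.$$

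Finally, there are $J+1=O(\frac1\epsilon\log\frac\alpha\epsilon)$ copies. Only copies $0$ and $J$ can ever use the same estimate, so there are at most $2i=O(\frac1\epsilon\log(\mathcal E^*/\mathcal E_0))=O(\frac1\epsilon\log(\alpha\mathcal E^*M))$ restarts. □

Two remarks follow; the proof depends on neither. First, a restarted copy cannot fail while reading $P(H)$, since (1) gives $\mathcal E(P(H),H)\le2\alpha T\le T'$. Thus only the current stream item needs to be buffered.

Second, the proof in [4] uses the failure of one copy to bound an error on the instance of a neighboring copy. The two instances generally differ, so that step needs an additional comparison through $X$. The issue does not arise above, since (2) holds for all copies at once.

### 2.3 Applications: MinMax objectives

For completeness we recover the two principal space bounds of [4].

**Theorem 2 ($K$-Center and Maximum Error Histograms).** *Let $0<\epsilon\le1$. In a single pass one can compute a $2+\epsilon$ approximation for $K$-center storing $O(\frac K\epsilon\log\frac1\epsilon)$ points, and a $1+\epsilon$ approximation for the maximum error histogram storing $O(\frac B\epsilon\log\frac1\epsilon)$ numbers.*

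**Proof:** In both problems, passing from $P$ to $P(H)$ moves each item by at most $\mathcal E(P,H)$. So (1) follows from the triangle inequality.

For $K$-center use the rule of Hochbaum and Shmoys [5]. A point becomes a center if it is farther than $2T$ from all current centers, and we fail if this would create $K+1$ centers. No $K$ balls of radius $T$ cover those $K+1$ points, so $\alpha=2$. The error depends only on the set of input points, so a restart need only read the list of centers. Any positive lower bound on $\mathcal E^*$ can serve as $\mathcal E_0$, and we take half the least distance among the first $K+1$ distinct points.

For histograms, extend the current bucket while its maximum and minimum differ by at most $2T$, and represent it by their average. Fail if bucket $B+1$ is needed. Inductively, each greedy bucket ends no earlier than the corresponding bucket of any histogram of error at most $T$, so $\alpha=1$.

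A copy uses $O(K)$ or $O(B)$ space, respectively. Apply Theorem 1 with $\epsilon/10$. □

## 3 Lower bound for Maximum Error Histograms

In the Indexing problem, Alice holds $N$ bits and sends one message to Bob, who must report the bit at a position known only to him. Success with probability $2/3$ requires a message of $\Omega(N)$ bits [8].

As in [4], Alice's message will be the memory of a streaming algorithm, and Bob's continuation of the stream will force every bucket boundary. Konrad and Kozma [7] also reduce Indexing to a sequence partitioning problem. The stream in [4] is increasing, and primes are used to keep the boundaries for different queries apart. We keep them apart by alternating low and high values.

**Theorem 3.** *Let $B\ge2$ and $0<\epsilon\le1/10$. A single pass algorithm that, with probability at least $2/3$, outputs a histogram with at most $B$ buckets and maximum error at most $(1+\epsilon)\mathcal E^*$ must use $\Omega(B/\epsilon)$ bits.*

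**Proof:** Let $m=\lfloor1/(4\epsilon)\rfloor\ge2$ and $W=2m+2$. Alice holds bits $\sigma_{g,i}$ for $1\le g<B$ and $1\le i<m$, so $N=(B-1)(m-1)=\Omega(B/\epsilon)$. Set $\sigma_{g,0}=\sigma_{g,m}=0$. For $0\le i\le m$ define
$$a_{g,i}=gW+i,\qquad b_{1,i}=W+i+1,\qquad b_{g,i}=gW+2i+2\quad(g\ge2).$$

Alice's stream is the number 1 followed by blocks $g=1,\dots,B-1$. Block $g$ consists of triples $i=0,\dots,m$. Triple $i$ is $(a_{g,i},a_{g,i},b_{g,i})$ if $\sigma_{g,i}=0$, and $(a_{g,i},b_{g,i},b_{g,i})$ otherwise. All values in block $g$ lie in $[gW,(g+1)W]$. Bob wants a bit whose second index is $j$, and he appends the single number $BW+2j$.

Cut each block inside triple $j$, at the place where $a$ changes to $b$. This gives $B$ buckets, with endpoints $0=p_0<p_1<\dots<p_B=n$.

- The first bucket has minimum $1$ and maximum $W+j$. The item after it is $W+j+1$.
- For $1\le g<B$, bucket $g+1$ has minimum $gW+j+1$ and maximum $(g+1)W+2j$. The item before it is $gW+j$. The item after it, if there is one, is $(g+1)W+2j+2$.

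Thus each bucket has spread (maximum minus minimum) exactly $R=W+j-1$, and adding either neighboring item raises the spread to at least $R+1$. In particular $\mathcal E^*\le R/2$. Since $R\le3m<1/\epsilon$, every bucket of a correct output has spread at most $(1+\epsilon)R<R+1$.

Let $0=q_0\le q_1\le\dots\le q_B=n$ be the endpoints of a correct output, padded with empty buckets if necessary. If $q_g>p_g$ for some $g$, take the first such $g$. Output bucket $g$ then contains our bucket $g$ and the item after it, which is impossible. If $q_g<p_g$ for some $g$, take the last such $g$. Output bucket $g+1$ then contains our bucket $g+1$ and the item before it, which is also impossible.

Hence $q_g=p_g$ for all $g$. The positions of the triples do not depend on $\sigma$, so Bob learns $\sigma_{g,j}$ from whether $q_g$ is the first or the second position of its triple. The memory must therefore have $\Omega(N)=\Omega(B/\epsilon)$ bits. □
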